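\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Particle-based Flow Matching Solves Smooth Potential\\ Mean-Field Games up to the Size of Their Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
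Mean-field games (MFGs) in high dimension can be computed by moving sample trajectories downhill and fitting a velocity field to them by Flow Matching (FM). The cost is generally not convex in the trajectories, and the original analysis of this scheme covers only optimal control. We determine its worst-case limiting accuracy in first-order potential MFGs with quadratic dynamic cost, nonnegative potentials, and couplings with Lipschitz gradients. Let $\eps$ be the size of the largest shock, that is, the largest distance between two optimal initial velocities of a finite configuration of particles. We prove that $\ell$ exact iterations bring the square root of the cost within $O(\eps+1/\ell)$ of its \emph{global} minimum, with constants independent of the dimension. No convexity, monotonicity, or regularity of the FM velocities is assumed. The scheme converges to the optimal value from every start if and only if the finite-particle problems have unique minimizers on all shorter horizons. Uniqueness on one longer horizon gives a linear rate. The term $\eps$ is optimal up to a constant: in the worst case, any randomized algorithm needs a number of cost and gradient evaluations exponential in $d\eps^2$ to reach accuracy $c\eps$. For non-potential games whose equilibrium feedback is Lipschitz in the state and the distribution, constant step sizes can diverge, while step sizes that grow along the trajectory give linear convergence.
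\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{LL,HMC} describe many small players who each pay for their own motion and for their position relative to the crowd. In a potential game, an equilibrium is obtained by minimizing
\begin{equation}\label{eq:J}
\J(X)=\int_0^1\Big(\tfrac12\E|\dot X_t|^2+\cF(\Law X_t)\Big)\dd t+\cG(\Law X_1)
\end{equation}
over random trajectories $X$ in $\R^d$ with a given initial distribution $\mu$. We write $\J^*$ for the infimum.

Yu, Lee, Xie and Cheng \cite{YLXC} proposed a method for large $d$ that never computes a best response. It moves the trajectories by a small proximal step, fits a velocity field to them by Flow Matching (FM), and resamples. Their convergence theorem \cite[Thm.~4.6]{YLXC} treats players who do not interact, and assumes that every FM velocity is locally Lipschitz. It bounds the length of the steps, and it gives convergence to the solution when the costs are strongly convex and the FM step is omitted. They leave the case of interacting players open.

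Behind this problem lies a more basic question. The method is local and $\J$ is not convex. How close to $\J^*$ does it get, and could another method do better in high dimension?

We show that one quantity answers both parts in the worst case. A \emph{shock} is a finite configuration of particles from which \eqref{eq:J} has two minimizers. Its size is the distance between their initial velocities, and $\eps$ denotes the largest size (Definition~\ref{def:shock}). This number refers only to exact global minimizers. Nevertheless it controls all local minimizers, saddle points and nearly flat regions of $\J$, with constants independent of the dimension and the number of particles.

Our results, all for couplings with Lipschitz gradients, are the following.
\begin{enumerate}
\item In every potential game with $\cF,\cG\ge0$, the scheme of \cite{YLXC} with a small step $\alpha$ satisfies
\[
\sqrt{\J(X^{(\ell)})}\le\sqrt{\J^*}+C\Big(\eps+\frac{\sqrt{\J(X^{(0)})}}{\alpha\ell}\Big),
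\]
where $C$ depends only on the Lipschitz constant (Theorem~\ref{thm:rate}). The FM step is included, with no regularity assumption on its output.
\item In these games, absence of shocks on shorter horizons is necessary and sufficient for convergence to $\J^*$ from every start. Absence of shocks on a longer horizon gives a linear rate (Theorem~\ref{thm:iff}).
\item The accuracy $\eps$ is the threshold of the curse of dimensionality. For empirical $\mu$, accuracy $C\eps$ costs a number of gradient evaluations independent of $d$. Accuracy $c\eps$ can cost exponentially many, for every algorithm (Corollary~\ref{cor:finite} and Theorem~\ref{thm:lower}).
\item With step sizes that grow exponentially along the trajectory, the scheme converges linearly in every game, potential or not, whose equilibrium feedback is Lipschitz in the state and the distribution (Theorem~\ref{thm:nonpot}). Constant step sizes do not suffice, and uniqueness alone gives no dimension-free rate (Section~\ref{sec:ex}).
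\end{enumerate}

\subsection{Related works}

\paragraph{Iterative and particle methods for MFGs}
Fictitious play and its variants \cite{CH,LP} solve a global control problem in each iteration, which is the step that \cite{YLXC} avoids. M\'esz\'aros and Osborne \cite{MO} analyze a particle method for first-order games under displacement monotonicity. Meynard \cite{Mey} studies gradient descent on controls and its convergence to a local extremum of the potential. Liu and Wang \cite[Rem.~2]{LW} argue formally that smooth, invertible stationary flow maps are optimal when the potentials are convex in the density. We know of no earlier bound on the global error of a local particle method for general smooth potential games.

\paragraph{Uniqueness and hidden convexity}
The model for our argument is the Bunt--Motzkin theorem: a closed subset of $\R^n$ with unique nearest points is convex. Lemma~\ref{lem:reach} adapts the variational proof of that theorem (see \cite{Bor}), and \cite{Wang} gives a version for proximal maps. The relation between unique optimal trajectories and smooth value functions is classical \cite{BCJS,CS}. In our dynamic setting uniqueness does not imply convexity (Example~\ref{ex:nonconvex}). It implies a gradient inequality in the sense of Polyak \cite{Pol}, as is known for linear-quadratic control \cite{FGKM}, and this inequality survives small shocks. Our lower bound uses the hidden-direction method \cite{NY}, which was applied to approximately convex functions in \cite{RL}.

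\paragraph{Decoupling fields}
A Lipschitz equilibrium feedback is a decoupling field for the forward--backward system \cite{MPY}. It is provided by regular solutions of the master equation, for instance on short horizons \cite{GS} or under displacement convexity \cite{GM}. Such fields underlie the recursive Picard solver of \cite{CCD} and the a posteriori estimates of \cite{RSZ}. We use one to build a Lyapunov function that FM cannot increase. Exponential weights in time go back to Bielecki \cite{Bie}.

\subsection{Notations}
Let $H=L^2(\Omega;\R^d)$, where $\Omega=(0,1)$ carries Lebesgue measure. Its norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The subspace $H_N$ consists of functions that are constant on each interval $((i-1)/N,i/N)$, and represents $N$ particles. For a path $D$ in $H$, we write $\|D\|_2$ for its $L^2$ norm in time, and $\|D\|_{\cX}=\sup_t\|D_t\|+\|\dot D\|_2$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the number $L$ in assumption (A) below.

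\section{Preliminaries}

\subsection{Eulerian and Lagrangian coordinates}\label{sec:EL}
A \emph{population} is an element $X$ of $H^1(0,1;H)$, or equivalently a square-integrable random $H^1$ path. Let $\rho_t=\Law X_t$. The FM loss $\int_0^1\|v(X_t,t)-\dot X_t\|^2\dd t$ is minimized by
\[
v(x,t)=\E[\dot X_t\mid X_t=x],
\]
and $(\rho,v)$ solves the continuity equation with $\int_0^1\!\int|v|^2\dd\rho_t\dd t<\infty$ \cite[Lemma~4.1]{YLXC}. The superposition principle \cite[Thm.~8.2.1]{AGS} states that any such solution is carried by integral curves of $v$. Thus there is a population $X'$ with
\begin{equation}\label{eq:resample}
\dot X'_t=v(X'_t,t)\ \text{ a.e.},\qquad \Law X'_t=\rho_t\ \text{ for all }t.
\end{equation}
We call any such $X'$ a \emph{resampling} of $X$. If $v$ is regular, it is the ODE flow used in \cite{YLXC}. Our results hold for every choice of resampling.

\subsection{Mean-field games}
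The interaction and terminal couplings $F[\rho]$ and $G[\rho]$ are $C^1$ functions on $\R^d$. Throughout we assume the following for some $L\ge1$.
\begin{itemize}
\item[(A)] For $\rho,\rho'\in\cP_2(\R^d)$ and $x,x'\in\R^d$, we have $|\nabla F[\rho](x)-\nabla F[\rho'](x')|\le\frac L2\big(|x-x'|+W_2(\rho,\rho')\big)$, and likewise for $G$.
\end{itemize}
The maps $f(\xi)=\nabla F[\Law\xi](\xi)$ and $g(\xi)=\nabla G[\Law\xi](\xi)$ are then $L$-Lipschitz on $H$ and preserve each $H_N$. The cost of playing $Y$ against $\rho$ is
\[
\J(Y;\rho)=\int_0^1\Big(\tfrac12\|\dot Y_t\|^2+\E F[\rho_t](Y_t)\Big)\dd t+\E G[\rho_1](Y_1),
\]
where additive terms that depend only on $\rho$ are discarded. A population $X$ with marginals $\rho$ is an \emph{equilibrium} if it minimizes $\J(\cdot;\rho)$ subject to $Y_0=X_0$. The \emph{residual} of $X$ is
\[
r_t(X)=\dot X_t+\int_t^1f(X_s)\dd s+g(X_1).
\]
We call $X$ \emph{stationary} if $r(X)=0$, that is, if $\ddot X=f(X)$ and $\dot X_1=-g(X_1)$. Equilibria are stationary.

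The game is \emph{potential} if it also satisfies the next assumption.
\begin{itemize}
\item[(P)] There are $\cF,\cG:\cP_2(\R^d)\to[0,\infty)$ such that $\xi\mapsto\cF(\Law\xi)$ and $\xi\mapsto\cG(\Law\xi)$ have gradients $f$ and $g$ on $H$.
\end{itemize}
We abbreviate these functions as $\cF(\xi)$ and $\cG(\xi)$. Potentials that are bounded below can be shifted to be nonnegative. In a statement about a population $X$, the symbol $\J^*$ means the infimum of \eqref{eq:J} over populations with the same initial distribution. By Section~\ref{sec:EL} and Jensen's inequality, it is also the value of the Eulerian problem.

\subsection{Shocks}
Assume (P), and define $\J$ and $r$ in the same way on any horizon $[0,T]$. For $\xi\in H_N$, let $\cM_T^N(\xi)$ be the set of minimizers of $\J$ among paths in $H^1(0,T;H_N)$ that start at $\xi$. It is nonempty by the direct method. Its elements are stationary, because $f$ and $g$ preserve $H_N$.

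\begin{definition}\label{def:shock}
The shock size at horizon $T$ and the shock size of the game are
\[
\eps_T=\sup\big\{\|\dot Z_0-\dot Z'_0\|:\ N\ge1,\ \xi\in H_N,\ Z,Z'\in\cM^N_T(\xi)\big\},
\qquad
\eps=\min\Big\{\eps_1,\ \liminf_{T\uparrow1}\eps_T\Big\}.
\]
\end{definition}
Thus $\eps_T=0$ says exactly that every finite-particle problem with horizon $T$ has a unique minimizer.

\section{Method}\label{sec:method}
Fix a terminal step size $0<\alpha\le1/(4L)$ and a continuous interior step size $a:[0,1]\to(0,\alpha]$. Given $X^{(\ell)}$ with marginals $\rho^{(\ell)}$, one iteration has two parts.
\begin{enumerate}
\item \emph{Particle update.} Let $X^{(\ell+1/2)}$ minimize
\begin{equation}\label{eq:prox}
\J(Y;\rho^{(\ell)})+\int_0^1\frac{\|Y_t-X_t^{(\ell)}\|^2}{2a(t)}\dd t+\frac{\|Y_1-X_1^{(\ell)}\|^2}{2\alpha}
\qquad\text{subject to }Y_0=X_0^{(\ell)}.
\end{equation}
By (A) this functional is continuous and strongly convex, so it has a unique minimizer.
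\item \emph{Flow matching update.} Let $X^{(\ell+1)}$ be a resampling of $X^{(\ell+1/2)}$.
\end{enumerate}
We call any resulting sequence a \emph{run}. The choice $a\equiv\alpha$ is the scheme of \cite{YLXC}. Our convergence bounds remain valid if the second part is skipped in some iterations.

\section{Theory}
We first bound the global error of any population by its residual and then apply this bound to the scheme. Sections~\ref{sec:res} and~\ref{sec:cvg} assume (A), (P) and $a\equiv\alpha$. Proofs are in Appendix~\ref{app}.

\subsection{From small residual to global optimality}\label{sec:res}
A path is determined stably by its residual and its \emph{terminal} point. So it is enough to show that every terminal point is almost reached by an optimal path, whose starting point we are free to choose.

\begin{lemma}\label{lem:shadow}
For $T\le2$ and $X,Y\in H^1(0,T;H)$,
\[
\|X-Y\|_{\cX}\le C\big(\|X_T-Y_T\|+\|r(X)-r(Y)\|_2\big).
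\]
\end{lemma}

\begin{lemma}\label{lem:reach}
Let $T\le2$, $y\in H_N$ and $\delta>0$. There are $\xi\in H_N$ and $Z\in\cM_T^N(\xi)$ with $\|Z_T-y\|\le C(\eps_T+\delta)$.
\end{lemma}

\begin{theorem}\label{thm:res}
Under (A) and (P), every population $X$ satisfies
\begin{equation}\label{eq:main}
\sqrt{\J(X)}\le\sqrt{\J^*}+C\big(\|r(X)\|_2+\eps\big).
\end{equation}
\end{theorem}

The experiments in \cite{YLXC} monitor a discretization of $(\|\ddot X-f(X)\|_2^2+\|\dot X_1+g(X_1)\|^2)^{1/2}$ as a necessary condition for equilibrium. This quantity is at least $\|r(X)\|_2/\sqrt2$. In a potential game it therefore certifies global optimality up to $C\eps$, however $X$ was produced.

\subsection{Convergence rate in potential games}\label{sec:cvg}

\begin{lemma}\label{lem:descent}
The particle update satisfies $\J(X^{(\ell+1/2)})\le\J(X^{(\ell)})-\frac{\alpha}{16}\|r(X^{(\ell+1/2)})\|_2^2$.
\end{lemma}

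The next lemma does not use (P). Its case $b=0$ is the disentangling property of \cite{YLXC}, and shows that resampling does not increase $\J$.

\begin{lemma}\label{lem:fm}
Let $X'$ be a resampling of $X$, and let $b$ be a Borel vector field with $\int_0^1\|b(X_t,t)\|^2\dd t<\infty$. Then
\[
\int_0^1\|\dot X'_t+b(X'_t,t)\|^2\dd t\le\int_0^1\|\dot X_t+b(X_t,t)\|^2\dd t.
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
Under (A) and (P), every run with $a\equiv\alpha\le1/(4L)$ satisfies, for all $\ell\ge1$,
\[
\sqrt{\J(X^{(\ell)})}\le\sqrt{\J^*}+C\Big(\eps+\frac{\sqrt{\J(X^{(0)})}}{\alpha\ell}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:iff}
Assume (A) and (P), and fix $a\equiv\alpha\le1/(4L)$.

(i) The following are equivalent:
\begin{itemize}
\item[(a)] $\eps_T=0$ for all $T<1$;
\item[(b)] $\eps=0$;
\item[(c)] every run, from every initial distribution, satisfies $\J(X^{(\ell)})\to\J^*$.
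\end{itemize}

(ii) Suppose that $\eps_{1+\eta}=0$ for some $\eta\in(0,1]$. Then for every $\mu\in\cP_2(\R^d)$ there is an optimal population. It is unique in law and has the form $X_t=X^*(X_0,t)$ for a map $X^*$. Every run with initial distribution $\mu$ satisfies
\[
c\eta\,\big\|X^{(\ell)}-X^*(X_0^{(\ell)},\cdot)\big\|_{\cX}^2\le\J(X^{(\ell)})-\J^*\le(1+c\alpha\eta)^{-\ell}\big(\J(X^{(0)})-\J^*\big).
\]
\end{theorem}

The uniqueness hypotheses here are purely qualitative. No modulus of uniqueness enters the rates.

\subsection{Convergence rate in non-potential games}
We now drop (P).

\begin{definition}
The game is \emph{$\Lambda$-well-posed}, where $\Lambda\ge1$, if there is a continuous vector field $w(x,t,\rho)$ with the following properties.
\begin{itemize}
\item $|w(x,t,\rho)-w(x',t,\rho')|\le\frac\Lambda2\big(|x-x'|+W_2(\rho,\rho')\big)$.
\item Put $W(t,\xi)=w(\xi,t,\Law\xi)$. For every $s\in[0,1)$ and $\xi\in H$, the solution of $\dot Z_t=-W(t,Z_t)$ with $Z_s=\xi$ is an equilibrium of the game on $[s,1]$.
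\end{itemize}
\end{definition}

The field $w$ is the spatial gradient of the solution of the master equation. The scheme needs only a bound on $\Lambda$, and does not know $w$. Let $\rho^*$ denote the marginals of the equilibrium that $w$ generates from the initial distribution of the run. Our Lyapunov function is the FM loss of the true feedback,
\[
\cE(X)=\frac12\int_0^1\|\dot X_t+W(t,X_t)\|^2\dd t.
\]

\begin{theorem}\label{thm:nonpot}
Assume (A), and let the game be $\Lambda$-well-posed. Let $\alpha\le1/(4L)$ and set
\[
\lambda=16\Lambda,\qquad a(t)=\frac{\alpha}{\lambda}e^{-\lambda(1-t)},\qquad\kappa=\frac{\alpha\lambda e^{-\lambda}}9.
\]
Then every run satisfies
\begin{equation}\label{eq:nonpot}
\frac{e^{-\Lambda}}{\sqrt2}\sup_tW_2(\rho_t^{(\ell)},\rho_t^*)\le\sqrt{\cE(X^{(\ell)})}\le(1+\kappa)^{-\ell/2}\sqrt{\cE(X^{(0)})}.
\end{equation}
Suppose instead that each $X^{(\ell+1)}$ is the flow of a trained field that is $K$-Lipschitz in $x$ and whose FM loss exceeds the minimum by at most $\delta^2$. Then \eqref{eq:nonpot} holds with $C_{K,\Lambda}\,\delta/\kappa$ added on the right, where $C_{K,\Lambda}$ depends only on $K$ and $\Lambda$.
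\end{theorem}

\section{Algorithm and complexity}
To compare with other algorithms we need to count evaluations. Theorem~\ref{thm:res} applies to any population, so it is enough to discretize time and run plain gradient descent on the particle velocities.

\begin{corollary}\label{cor:finite}
Assume (A) and (P). Let $\mu$ be the empirical measure of $N$ points, and let $m\ge1$. With at most $2Nm^3$ evaluations of $\nabla F[\rho](x)$ and $\nabla G[\rho](x)$, gradient descent finds $N$ piecewise linear trajectories $X$ starting from these points such that
\[
\sqrt{\J(X)}\le\sqrt{\J^*}+C\Big(\eps+\frac{\sqrt{\cF(\mu)+\cG(\mu)}}m\Big).
\]
\end{corollary}

In high dimension, only the constant in front of $\eps$ can be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,c_0>0$ with the following property. Let $0<\bar\eps\le c_0$. Consider any randomized algorithm that evaluates $(G,\nabla G)$ at no more than $Q$ adaptively chosen points of $\R^d$ and returns a path $\gamma$ starting at $0$. There is a game satisfying (A) with $L=L_0$ and (P), in which $\mu=\delta_0$, $\cF=0$, $\cG(\rho)=\int G\dd\rho$, $G(0)=2$ and $\eps\le\bar\eps$, such that
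\[
\mathbb P\Big(\sqrt{\J(\gamma)}\le\sqrt{\J^*}+c_0\bar\eps\Big)\le2(Q+1)\,e^{-c_0d\bar\eps^2}.
\]
\end{theorem}

On the same class of games, Corollary~\ref{cor:finite} reaches accuracy $C\bar\eps$ with $O(\bar\eps^{-3})$ evaluations. The hard games have potentials that are linear in $\rho$, so Lasry--Lions monotonicity does not remove the obstruction.

\section{Examples}\label{sec:ex}

\begin{example}[No shocks and no convexity]\label{ex:nonconvex}
Let $\cG(\rho)=\iint k(x,y)\dd\rho(x)\dd\rho(y)$, where $k\ge0$ is any smooth kernel with bounded derivatives, and let $\cF(\xi)=\frac12\|g(\xi)\|^2$. Then (A) and (P) hold. On every horizon,
\[
\J(X)=\cG(X_0)+\tfrac12\|\dot X+g(X)\|_2^2 .
\]
Minimizers are therefore unique, and Theorem~\ref{thm:iff}(ii) applies with $\eta=1$. Yet $\J$ need not be convex. Take $d=1$ and $k(x,y)=2+2\cos x$, so that $F(x)=2\sin^2x$. At the constant path $\pi/2$, the second variation in the direction $D_t=t$ is $1-4/3<0$.
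\end{example}

In the next two examples $F=0$ and $G[\rho](x)=x\cdot b(\bar\rho)$, where $\bar\rho$ is the mean of $\rho$ and $b$ is affine. The initial distribution is centered. Populations of the form $X_t=X_0+z(t)$ with deterministic $z$ keep this form along a run, and resampling does not change their law.

\begin{example}[Constant step sizes can diverge]
Identify $\R^2$ with $\mathbb C$. Let $k_0=2+i$, $A=-k_0\coth k_0-k_0^2$ and $b(\bar\rho)=A\bar\rho$. Then $|A+5+5i|<0.1$, so $A\notin\R$. The game is well-posed, with $w=A\bar\rho/(1+(1-t)A)$. By Hurwitz's theorem, for all small $\alpha$ the equation
\[
k\coth k+k^2+A(1-\alpha k^2)=0
\]
has a root $k$, which tends to $k_0$ as $\alpha\to0$. The optimality conditions of \eqref{eq:prox} with $a\equiv\alpha$ show that
\[
z^{(\ell)}(t)=\sigma(1-\alpha k^2)^{-\ell}\sinh(kt)
\]
is a run for every $\sigma\in\mathbb C$. Since $\operatorname{Re}k_0^2=3$, we have $|1-\alpha k^2|<1$ for small $\alpha$. So for every sufficiently small constant step, the scheme diverges exponentially from starts arbitrarily close to the equilibrium.
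\end{example}

\begin{example}[Uniqueness is not enough without a potential]
Let $b(\bar\rho)=-e_1-2S\bar\rho$, where $Se_i=e_{i+1}$ for $i<d$ and $Se_d=0$. Here $L=4$. The equilibrium is unique for every horizon $T$ and every initial distribution, because $I-2TS$ is invertible. Start from $z^{(0)}=0$. For any step sizes, $z^{(\ell)}$ takes values in $\operatorname{span}(e_1,\dots,e_\ell)$. Let $n=\sum_i2^{1-i}e_i$. For $\ell<d$,
\[
n\cdot\int_0^1r_t(X^{(\ell)})\dd t=n\cdot\big((I-2S)z^{(\ell)}(1)-e_1\big)=-1.
\]
Since $|n|^2\le4/3$, the residual satisfies $\|r(X^{(\ell)})\|_2\ge\sqrt3/2$ for all $\ell<d$.
\end{example}

\section{Discussion}
For smooth potential games, the local scheme of \cite{YLXC} attains, up to a constant, the best worst-case accuracy that is available without a cost exponential in the dimension. Several limitations remain. First, $\eps$ is a supremum over all initial configurations, so the bound says little about a game with one large shock that the given $\mu$ happens to avoid. Second, our constants grow exponentially with $L$ and $\Lambda$. Third, for non-potential games we prove only that well-posedness is sufficient. Finally, (A) excludes local congestion and the Kullback--Leibler terminal cost used for optimal transport in \cite{YLXC}.

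\appendix
\section{Proofs}\label{app}

\subsection{Elementary estimates}
Assume (P), and let the horizon be $T\le2$. From
\[
0\le\cF(\xi-f(\xi)/L)\le\cF(\xi)-\|f(\xi)\|^2/(2L)
\]
we get $\|f\|^2\le2L\cF$. Hence $\sqrt{\cF}$ is $\sqrt{L/2}$-Lipschitz on $H$, and so is $\sqrt{\cG}$. Since $\sqrt{\J(X)}$ is the Hilbert norm of the triple $(\dot X/\sqrt2,\sqrt{\cF(X_\cdot)},\sqrt{\cG(X_T)})$,
\begin{equation}\label{eq:lip}
\big|\sqrt{\J(X)}-\sqrt{\J(Y)}\big|\le C\|X-Y\|_{\cX}.
\end{equation}
Up to an error of at most $C\|D\|_{\cX}^2$, the difference $\J(X+D)-\J(X)$ equals
\[
\int_0^T\big(\langle\dot X,\dot D\rangle+\langle f(X),D\rangle\big)\dd t+\langle g(X_T),D_T\rangle .
\]
When $D_0=0$, this expression is $\int_0^T\langle r(X),\dot D\rangle\dd t$. So $r$ is the gradient of $\J$ with respect to $\dot X$, and minimizers are stationary. If $\ddot Z=f(Z)$, and either $Z$ is stationary or $D_T=0$, integration by parts gives
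\begin{equation}\label{eq:exp}
\big|\J(Z+D)-\J(Z)+\langle\dot Z_0,D_0\rangle\big|\le C\|D\|_{\cX}^2.
\end{equation}

The numbers $\J(X)$ and $\|r(X)\|_2$ depend only on the law of $X$. Two path laws with the same initial distribution can be realized on $\Omega$ with $X_0=Y_0$, by making the paths conditionally independent given their starting point. So, to compare $\J(X)$ with $\J^*$, it is enough to treat pairs $X,Y$ with $X_0=Y_0$.

\subsection{Proof of Lemma~\ref{lem:shadow}}
Let $D=X-Y$ and $M(t)=\sup_{s\ge t}\|D_s\|$. The definition of $r$ gives
\[
\|\dot D_t\|\le\|r_t(X)-r_t(Y)\|+3LM(t).
\]
Hence $M(t)\le\|D_T\|+\sqrt2\,\|r(X)-r(Y)\|_2+3L\int_t^TM(s)\dd s$. Gronwall's inequality bounds $M(0)$, and the displayed estimate then bounds $\|\dot D\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:reach}}
All paths in this proof take values in the finite-dimensional space $H_N$. Let $u(\xi)$ be the minimal cost from $\xi$. Applying \eqref{eq:lip} to translated paths shows that $u$ is continuous. Minimize
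\begin{equation}\label{eq:pen}
\J(Y)-u(Y_0)+\delta\|Y_0\|\qquad\text{over all paths with }Y_T=y.
\end{equation}
Since $\J(Y)\ge u(Y_0)$, a minimizing sequence has bounded $Y_0$, and therefore bounded $\J(Y)$. The direct method gives a minimizer $Y$. It minimizes $\J$ with both endpoints fixed, so $\ddot Y=f(Y)$. Put $\xi=Y_0$ and pick any $Z\in\cM_T^N(\xi)$. We claim that
\begin{equation}\label{eq:claim}
\|\dot Y_0-\dot Z_0\|\le\eps_T+\delta.
\end{equation}
The lemma then follows from Gronwall's inequality, because $Y$ and $Z$ solve the same second-order equation and $Y_0=Z_0$.

To prove \eqref{eq:claim}, assume $\dot Y_0\ne\dot Z_0$, and let $h$ be the unit vector in the direction of $\dot Y_0-\dot Z_0$. For $s>0$, test \eqref{eq:pen} with the path $Y_t+s(1-t/T)h$. By \eqref{eq:exp},
\[
u(\xi+sh)-u(\xi)\le-s\langle\dot Y_0,h\rangle+\delta s+O(s^2).
\]
Next pick $Z^s\in\cM_T^N(\xi+sh)$. The path $Z^s-sh$ starts at $\xi$, so \eqref{eq:exp} gives
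\[
u(\xi)-u(\xi+sh)\le s\langle\dot Z^s_0,h\rangle+Cs^2.
\]
Adding the two inequalities, we obtain $\langle\dot Y_0-\dot Z_0^s,h\rangle\le\delta+O(s)$.

As $s\to0$, the paths $Z^s$ have bounded cost and solve $\ddot Z^s=f(Z^s)$. So a subsequence converges in $C^1$ to some $Z'$. By continuity of $u$ and $\J$, we have $Z'\in\cM_T^N(\xi)$. Therefore
\[
\|\dot Y_0-\dot Z_0\|=\langle\dot Y_0-\dot Z_0',h\rangle+\langle\dot Z'_0-\dot Z_0,h\rangle\le\delta+\eps_T,
\]
which is \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:res}}
We show that for $T\le2$ and all $X,Y\in H^1(0,T;H)$,
\begin{equation}\label{eq:two}
\sqrt{\J(X)}\le\sqrt{\J(Y)}+C\big(\|r(X)\|_2+\eps_T+\|X_0-Y_0\|\big).
\end{equation}
First let $X$ and $Y$ take values in $H_N$. Apply Lemma~\ref{lem:reach} with $y=X_T$. The resulting path $Z$ is stationary, so Lemma~\ref{lem:shadow} gives
\[
\|X-Z\|_{\cX}\le CR,\qquad R:=\|r(X)\|_2+\eps_T+\delta.
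\]
The path $Y+Z_0-Y_0$ starts at $Z_0$, from where $Z$ is optimal. Using \eqref{eq:lip} twice,
\[
\sqrt{\J(X)}\le\sqrt{\J(Z)}+CR\le\sqrt{\J(Y+Z_0-Y_0)}+CR\le\sqrt{\J(Y)}+C\|Z_0-Y_0\|+CR.
\]
Since $\|Z_0-Y_0\|\le CR+\|X_0-Y_0\|$, letting $\delta\to0$ proves \eqref{eq:two} in $H_N$. The constant does not depend on $N$ or $d$.

For general $X$ and $Y$, the orthogonal projections onto $H_N$ converge in $\|\cdot\|_{\cX}$ as $N\to\infty$. Both sides of \eqref{eq:two} are continuous in this norm, so \eqref{eq:two} holds in $H$.

Finally, let $X,Y$ be populations on $[0,1]$ with $X_0=Y_0$. Apply \eqref{eq:two} to $X_{t/T}$ and $Y_{t/T}$. Take either $T=1$ or a sequence $T\uparrow1$ with $\eps_T\to\eps$, according to which attains the minimum in Definition~\ref{def:shock}. The costs and the norm of the residual are continuous in $T$. Taking the infimum over the law of $Y$ gives \eqref{eq:main}. \qed

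\subsection{Proofs of Lemmas~\ref{lem:descent} and~\ref{lem:fm}}\label{app:step}
Write $X=X^{(\ell)}$, $\rho=\rho^{(\ell)}$, $X^+=X^{(\ell+1/2)}$ and $D=X^+-X$. For any step function $a$, and without using (P), the optimality conditions of \eqref{eq:prox} are
\begin{equation}\label{eq:EL}
\ddot X^+_t=f(X^+_t)+\frac{D_t}{a(t)}+\beta_t,\qquad
\dot X^+_1+g(X^+_1)=-\frac{D_1}\alpha-\beta_*.
\end{equation}
Here $\beta_t=\nabla F[\rho_t](X_t^+)-f(X_t^+)$ and $\beta_*=\nabla G[\rho_1](X_1^+)-g(X_1^+)$. In particular $X^+$ is $C^2$. By (A) and $a\le\alpha\le1/(4L)$,
\begin{equation}\label{eq:beta}
\|\beta_t\|\le\frac{\|D_t\|}{8a(t)},\qquad\|\beta_*\|\le\frac{\|D_1\|}{8\alpha}.
\end{equation}

Now assume (P) and $a\equiv\alpha$, and put $M^2=\|D\|_2^2+\|D_1\|^2$. Expanding both functions at $X_t$, where they have the same gradient,
\[
\cF(X_t^+)-\cF(X_t)\le\E F[\rho_t](X_t^+)-\E F[\rho_t](X_t)+\tfrac{3L}4\|D_t\|^2.
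\]
The same holds for $\cG$. Testing \eqref{eq:prox} with $Y=X$ therefore gives
\[
\J(X)-\J(X^+)\ge\Big(\frac1{2\alpha}-\frac{3L}4\Big)M^2\ge\frac{M^2}{4\alpha}.
\]
On the other hand, $r_t(X^+)=\dot X_1^++g(X_1^+)-\int_t^1(\ddot X_s^+-f(X_s^+))\dd s$. By \eqref{eq:EL} and \eqref{eq:beta}, $\|r_t(X^+)\|\le\frac{9\sqrt2}{8\alpha}M\le2M/\alpha$. This proves Lemma~\ref{lem:descent}.

For Lemma~\ref{lem:fm}, \eqref{eq:resample} gives $\|\dot X'_t+b(X_t',t)\|=\|(v+b)(X_t,t)\|$ for almost every $t$. Since $(v+b)(X_t,t)=\E[\dot X_t+b(X_t,t)\mid X_t]$, the claim is Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We may assume that $J_0=\J(X^{(0)})>0$ and $\eps<\infty$. Let $C_0\ge1$ be the constant in \eqref{eq:main}. For integer and half-integer $k$, set
\[
s_k=\big(\sqrt{\J(X^{(k)})}-\sqrt{\J^*}-C_0\eps\big)\big/\sqrt{J_0}.
\]
By Lemmas~\ref{lem:descent} and~\ref{lem:fm}, $s_k$ is nonincreasing and $s_k\le1$. If $s_\ell\le0$, there is nothing to prove. Otherwise, for each integer $k<\ell$, Lemma~\ref{lem:descent} and \eqref{eq:main} give
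\[
s_k-s_{k+1}\ge s_k-s_{k+1/2}\ge\frac{\alpha\|r(X^{(k+1/2)})\|_2^2}{32J_0}\ge bs_{k+1/2}^2\ge bs_{k+1}^2,\qquad b=\frac\alpha{32C_0^2}\le1.
\]
Hence $1/s_{k+1}-1/s_k\ge b/(1+bs_{k+1})\ge b/2$, and $s_\ell\le2/(b\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}
(i) Condition (a) implies (b) by definition, and (b) implies (c) by Theorem~\ref{thm:rate}.

Suppose that (a) fails. Then for some $s\in(0,1)$ there are two $N$-particle minimizers $Z,Z'$ on $[s,1]$ with $Z_s=Z'_s$ and $\dot Z_s\ne\dot Z'_s$. Extend $Z$ to $[0,1]$ by solving $\ddot Z=f(Z)$. The path that follows $Z$ until time $s$ and $Z'$ afterwards has the same cost as $Z$. It has a corner, so it is not a minimizer. Hence $\J(Z)>\J^*$.

Because $Z$ is stationary, it satisfies \eqref{eq:EL} with $D=0$, and the particle update fixes it. It consists of finitely many $C^1$ curves, and two such curves have equal velocities at almost every time at which they meet. So its minimal FM loss is zero, and $Z$ is a resampling of itself. The constant run $X^{(\ell)}=Z$ violates (c).

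(ii) We use the interval $[-\eta,1]$ for the longer horizon, and keep the symbol $\J$ for the cost on $[0,1]$. By \eqref{eq:two} with $T=1+\eta$, every stationary path in $H$ on $[-\eta,1]$ is optimal from its starting point.

Let $X,Y$ be populations with $X_0=Y_0$. Solve $\ddot Z=f(Z)$ on $[-\eta,1]$ with $Z_1=X_1$ and $\dot Z_1=-g(X_1)$, and put $h=X_0-Z_0$. By Lemma~\ref{lem:shadow}, $\|h\|\le\|X-Z\|_{\cX}\le C\|r(X)\|_2$ on $[0,1]$. By \eqref{eq:exp},
\[
\J(X)\le\J(Z)-\langle\dot Z_0,h\rangle+C\|r(X)\|_2^2.
\]
Compare $Z$ with the path that equals $Z_t+(1+t/\eta)h$ on $[-\eta,0]$ and $Y$ on $[0,1]$. Expanding the running cost on $[-\eta,0]$ and using the optimality of $Z$, we get
\[
\J(Z)\le\J(Y)+\langle\dot Z_0,h\rangle+\Big(\frac1{2\eta}+\frac L2\Big)\|h\|^2.
\]
The linear terms cancel in the sum. Therefore
\begin{equation}\label{eq:PL}
\Delta(X):=\J(X)-\J^*\le\frac C\eta\|r(X)\|_2^2.
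\end{equation}
Together with Lemmas~\ref{lem:descent} and~\ref{lem:fm}, this gives $(1+c\alpha\eta)\Delta(X^{(\ell+1)})\le\Delta(X^{(\ell)})$.

Next run the gradient flow $\partial_s\dot X^s=-r(X^s)$ from $X$, keeping $X_0$ fixed. It exists for all $s\ge0$ because $r$ is Lipschitz. Along it, $\partial_s\Delta=-\|r\|_2^2$. By \eqref{eq:PL}, $\Delta\to0$, and $-\partial_s\sqrt\Delta\ge c\sqrt\eta\,\|r\|_2$ as long as $\Delta>0$. The flow thus has finite length. It converges to a minimizer $\hat X$ with $\hat X_0=X_0$ and $\|X-\hat X\|_{\cX}^2\le C\Delta(X)/\eta$.

It remains to identify $\hat X$. Let $Z,Z'$ be two minimizers with $Z_0=Z_0'$. The stationary extension of $Z$ is optimal on $[-\eta,1]$. It stays optimal if we replace it by $Z'$ on $[0,1]$. The new path is then stationary, so $\dot Z_0=\dot Z_0'$ and $Z=Z'$. Apply this to two optimal laws, coupled conditionally independently given the starting point. It shows that the optimal law is unique and that the path is a function $X^*$ of its starting point. Hence $\hat X=X^*(X_0,\cdot)$. \qed

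\subsection{Proof of Theorem~\ref{thm:nonpot}}
We keep the notation of Appendix~\ref{app:step}, and put $e_t=\dot X_t^++W(t,X_t^+)$.

\emph{Step 1: an equation for $e$.} Fix $t<1$, and let $Z$ solve $\dot Z_s=-W(s,Z_s)$ with $Z_t=X_t^+$. It is stationary, so
\[
W(t+h,Z_{t+h})-W(t,X^+_t)=-hf(X_t^+)+o(h).
\]
Also $\|X^+_{t+h}-Z_{t+h}\|=h\|e_t\|+o(h)$. The continuous function $q_t=W(t,X_t^+)+\int_0^tf(X_s^+)\dd s$ therefore satisfies
\[
\limsup_{h\downarrow0}\|q_{t+h}-q_t\|/h\le\Lambda\|e_t\|.
\]
Since $e$ is continuous, $q$ is Lipschitz and $\|\dot q_t\|\le\Lambda\|e_t\|$ almost everywhere. Stationarity on $[s,1]$, in the limit $s\uparrow1$, gives $W(1,\cdot)=g$. By \eqref{eq:EL},
\begin{equation}\label{eq:e}
\dot e_t=\frac{D_t}{a(t)}+\beta_t+\dot q_t,\qquad e_1=-\frac{D_1}\alpha-\beta_*.
\end{equation}

\emph{Step 2: a weighted bound.} Put
\[
I=\int_0^1a\|e\|^2\dd t,\qquad S_1=\int_0^1\frac{\|D\|^2}a\dd t,\qquad S_2=\frac{\|D_1\|^2}\alpha,\qquad S=S_1+S_2.
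\]
We have $a'=\lambda a$ and $a(1)=\alpha/\lambda$. Integrating by parts and using \eqref{eq:e} and \eqref{eq:beta},
\[
\lambda I\le a(1)\|e_1\|^2+2\int_0^1a\|e\|\|\dot e\|\dd t\le\frac{81}{64\lambda}S_2+\frac94\sqrt{IS_1}+2\Lambda I.
\]
Now $\frac94\sqrt{IS_1}\le\frac\lambda2I+\frac{81}{32\lambda}S_1$ and $2\Lambda=\lambda/8$. Hence $I\le9S/\lambda^2$.

\emph{Step 3: descent.} We have $\dot X_t+W(t,X_t)=e_t-\dot D_t-\zeta_t$, where $\|\zeta_t\|\le\Lambda\|D_t\|$. By convexity of the squared norm, and since $D_0=0$,
\begin{align*}
\cE(X)-\cE(X^+)&\ge-\int_0^1\langle e,\dot D+\zeta\rangle\dd t
=\int_0^1\langle\dot e,D\rangle\dd t-\langle e_1,D_1\rangle-\int_0^1\langle e,\zeta\rangle\dd t\\
&\ge\frac78S-2\Lambda\sqrt{IS}\ \ge\ \Big(\frac78-\frac{6\Lambda}\lambda\Big)S=\frac S2.
\end{align*}
Moreover $S/2\ge\lambda^2I/18\ge\lambda^2a(0)\cE(X^+)/9=\kappa\cE(X^+)$. Resampling preserves the marginals of $X^+$. So Lemma~\ref{lem:fm}, with $b(x,t)=w(x,t,\Law X_t^+)$, shows that it does not increase $\cE$. This proves the second inequality in \eqref{eq:nonpot}.

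For the first, let $Z$ solve $\dot Z_t=-W(t,Z_t)$ with $Z_0=X_0$. Gronwall's inequality gives $\sup_t\|X_t-Z_t\|\le e^\Lambda\sqrt{2\cE(X)}$.

\emph{Step 4: training error.} Let $X'$ be an exact resampling of $X^+$, and let $X''$ be the flow of the trained field $v_\theta$ from $X_0'$. The excess loss equals $\int_0^1\|v_\theta(X_t',t)-\dot X'_t\|^2\dd t$. Gronwall's inequality gives $\|X''-X'\|_{\cX}\le(2+K)e^K\delta$. Since $\sqrt{\cE}$ is $\Lambda$-Lipschitz for $\|\cdot\|_{\cX}$, each iteration adds at most $\Lambda(2+K)e^K\delta$ to $\sqrt\cE$. The claim follows from $\sum_{j\ge0}(1+\kappa)^{-j/2}\le4/\kappa$. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}
Put $J_0=\cF(\mu)+\cG(\mu)$ and $t_j=j/m$. For $V\in(H_N)^m$, let $X$ start at the given points and move with velocity $V_j$ on $(t_{j-1},t_j)$. Define
\[
\J_m(V)=\frac1m\sum_{j=1}^m\Big(\tfrac12\|V_j\|^2+\cF(X_{t_j})\Big)+\cG(X_1).
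\]
For the inner product $\frac1m\sum_j\langle V_j,V_j'\rangle$, its gradient is
\[
(\nabla\J_m)_j=V_j+\frac1m\sum_{i\ge j}f(X_{t_i})+g(X_1).
\]
This map is $(1+2L)$-Lipschitz and costs $N(m+1)$ evaluations.

Run gradient descent from $V=0$ with step $1/(1+2L)$. Each step lowers $\J_m$ by at least $\|\nabla\J_m\|^2/(2+4L)$, and $0\le\J_m\le J_0$ throughout. Among the first $m^2$ iterates, the one with the smallest gradient therefore has $\|\nabla\J_m\|\le C\sqrt{J_0}/m$.

For this iterate, $\|\dot X\|_2\le\sqrt{2J_0}$. Since $\|f(X_0)\|^2\le2LJ_0$, we also have $\sup_t\|f(X_t)\|\le C\sqrt{J_0}$. For $t\in(t_{j-1},t_j)$,
\[
\|r_t(X)-(\nabla\J_m)_j\|\le\frac1m\sup_s\|f(X_s)\|+\frac Lm\|\dot X\|_2\le\frac{C\sqrt{J_0}}m.
\]
Thus $\|r(X)\|_2\le C\sqrt{J_0}/m$, and Theorem~\ref{thm:res} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We tilt a nearly flat convex function in a hidden direction, and conceal the tilt with a thin ridge.

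\emph{Step 1: the games.} Let $\tau=\bar\eps/12$, which is small if $c_0$ is small. Fix a smooth function $B:\R\to[0,4]$ supported in $[-2,2]$, with $B(s)=2+s$ on $[-1,1]$. Fix a smooth radial cutoff $\chi:\R^d\to[0,1]$, with a profile independent of $d$, that equals $1$ for $|y|\le3$ and $0$ for $|y|\ge4$. For a unit vector $\theta$, define
\begin{align*}
h(y)&=\tfrac\tau2|y|^2+(|y|-1)_+^2, &
\psi(y)&=h(y)-\chi(y)\,(\tau\,\theta\cdot y+2\tau^2),\\
\phi(y)&=\psi(y)+\tau^2\chi(y)B(\theta\cdot y/\tau), &
G_\theta(y)&=2+\phi(y)-\tfrac12|y|^2 .
\end{align*}
The gradient of $G_\theta$ is Lipschitz with an absolute constant, and $G_\theta(0)=2$. Since $(r-1)_+^2-r^2/2\ge-1$, we have $G_\theta\ge0$. Also $\psi\le\phi\le\psi+4\tau^2$, and
\begin{equation}\label{eq:hide}
\phi(y)=h(y)\qquad\text{if }|\theta\cdot y|\le\tau\text{ or }|y|\ge4.
\end{equation}
Almost everywhere, $\nabla^2\psi\succeq\tau I$ for $|y|<3$, and $\nabla^2\psi\succeq(1-O(\tau))I\succeq\frac12I$ for $|y|>2$. So $\psi$ is strongly convex.

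\emph{Step 2: the shocks are small.} Optimal paths from $x$ are segments that end at minimizers of $\phi(y)-x\cdot y$. Let $y\ne y'$ be two such minimizers, and put $l=|y-y'|$. We show that $l\le12\tau$. Since the particles do not interact, this gives $\eps\le\eps_1\le\bar\eps$.

If $|\theta\cdot y|>2\tau$, then $\phi=\psi$ near $y$. In that case $y$ is the unique minimizer of $\psi(\cdot)-x\cdot(\cdot)$, and $\phi\ge\psi$ forces $y'=y$. Hence $|\theta\cdot y|\le2\tau$, and likewise $|\theta\cdot y'|\le2\tau$.

Suppose that one of the two points, say $y$, has $|y|\ge3$. Then $\nabla^2\psi\succeq\frac12I$ within distance $1$ of $y$. Integrating along the segment and using the minimality of $y$ and $y'$,
\[
\tfrac18\min\{1,l/2\}^2\le\tfrac12\big(\psi(y)+\psi(y')\big)-\psi\big(\tfrac{y+y'}2\big)\le4\tau^2.
\]
For $\tau<1/6$, this gives $l\le12\tau$.

Suppose instead that $|y|,|y'|<3$. Let $z,z'$ be the components of $y,y'$ orthogonal to $\theta$. The first-order conditions give
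\[
\omega(|y|)z=\omega(|y'|)z',\qquad\omega(r)=\tau+2(1-1/r)_+.
\]
The function $\omega$ is positive and nondecreasing, so $z$ and $z'$ point in the same direction. If they differ, say $|z|>|z'|$, then $\omega(|y|)<\omega(|y'|)$ and $|y|<|y'|$. Therefore
\[
|z-z'|^2\le|z|^2-|z'|^2\le(\theta\cdot y')^2\le4\tau^2.
\]
In either case $l^2\le4\tau^2+16\tau^2$, so again $l\le12\tau$.

\emph{Step 3: the direction stays hidden.} The segment from $0$ to $\theta$ shows that $\J^*\le2+\phi(\theta)\le2-\tau/2$.

Fix the random seed, and run the algorithm on the function $2+h(y)-|y|^2/2$. Let $y_1,\dots,y_Q$ be its queries, and let $y_{Q+1}$ be the endpoint of its output. These points do not depend on $\theta$. Suppose that no $y_i$ satisfies both $|y_i|\le4$ and $|\theta\cdot y_i|\ge\tau$. By \eqref{eq:hide}, the algorithm then behaves identically on $G_\theta$, and its output has $\J(\gamma)\ge2+h(y_{Q+1})\ge2$. In that case
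\[
\sqrt{\J(\gamma)}-\sqrt{\J^*}\ge\frac{\tau}{4\sqrt2}>\frac{\bar\eps}{72}.
\]
Now draw $\theta$ uniformly from the sphere. For a unit vector $n$ and $0\le t<1$, the spherical cap bound \cite[Lemma~2.2]{Ball} states that $\mathbb P(\theta\cdot n\ge t)\le e^{-dt^2/2}$. So the excluded event has probability at most $2(Q+1)e^{-d\tau^2/32}$. Averaging over the seed, we find a fixed $\theta$ for which the same bound holds. Taking $c_0$ small enough completes the proof. \qed

\end{document}
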